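# Near-minimax state estimation on a moving horizon: Accuracy guarantees and the sharp price of a finite delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike-based performance guarantees for truncated state estimation problems use full information estimation as their benchmark. For nonlinear systems, however, its worst-case squared error can be four times the smallest possible one. We construct a moving horizon scheme that competes with all estimators. At each time step, it globally solves one least-squares problem of length $N$ with an added term that repels the solution from the mean of earlier solutions. Its estimates have a delay of less than $N$ steps. We assume a compact state set, no hard bounds on the noise, and finite-time controllability with respect to the disturbance, which holds for Lipschitz systems with additive disturbances. No turnpike, convexity, or small-noise condition is needed. On every data set, the scheme matches the best error bound of a prescribed slope in the noise energy, up to relative terms of order $1/N$ and an exponentially small term per time step. If the stage costs are bounded and a known noise budget exceeds the minimal one by a fixed amount per step, an offline choice of the slope asymptotically attains the time-averaged Chebyshev radius. For systems that are also uniformly observable, the best squared noise-to-error gain with delay $\delta$ exceeds the offline optimum by $O(1/\delta)$. A three-dimensional example shows that no estimator can improve this order in general.

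## I. Introduction

The purpose of a state estimator is to stay close to the unknown true trajectory of a system. *Full information estimation* (FIE) pursues this goal by selecting the trajectory that explains all measurements with the least noise energy. Since this problem grows with the data set, one solves truncated problems on windows of fixed length, as in *moving horizon estimation* (MHE). This raises the question of how accurate an estimator built from such windows can be, compared with the most accurate estimator that exists.

Nonlinear MHE theory provides robust stability under detectability [3]–[5]. Schiller, Grüne, and Müller [1] added a performance theory. They showed that, if the FIE solution is a turnpike for the truncated problems, then the midpoints of the windows form a trajectory of nearly minimal cost. In [2], they extended this to delayed MHE and derived bounds on the estimation error. Two gaps remain. The turnpike property is hard to verify for nonconvex problems [2, Sec. III-B]. Moreover, reproducing FIE does not give optimal accuracy, because FIE itself need not have it.

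Optimal worst-case accuracy is the subject of set-membership and $H_\infty$ estimation. For unconstrained linear systems with energy-bounded noise, the least-squares smoother is optimal in both senses [6], [7], and a finite delay can already attain the offline $H_\infty$ level [8]. For nonlinear systems, selecting a consistent trajectory is in general optimal only within a factor of two in norm [9]. Minimax estimators are instead obtained from Hamilton–Jacobi equations [10], from hierarchies of semidefinite relaxations [11], or from special structure such as a finite set of linear models [12]. To our knowledge, no MHE scheme has been shown to approach the minimax accuracy for a general class of nonlinear systems.

We provide such a scheme for systems on a compact state set that are controllable with respect to the disturbance (Assumption 1). There are three main results.

1. With one globally solved window problem per step, the scheme matches the best affine error bound of a given slope, on each individual data set, up to relative terms of order $1/N$ and an exponentially small term per step (Theorem 1).
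2. For bounded stage costs, a noise budget with a fixed margin per step, and a slope chosen offline, its worst-case squared error is within a factor $1+O(1/N)$ of the smallest possible one, up to a constant and an exponentially small term per step (Theorem 2).
3. Under uniform observability, a delay $\delta$ costs $O(1/\delta)$ in the squared gain (Corollary 1). There is a smooth system for which every estimator loses at least $1/(\delta+3)$ (Theorem 3).

Several ingredients have precedents. Averaging successive farthest points is the method of Bădoiu and Clarkson for smallest enclosing balls [13]. Here, its iterations are carried out by the sliding windows and analyzed with the weighted variance update [14]. Averaging over shifted partitions of the time axis is used in online optimization with predictions [15], [16]. Lemma 4 is related to the lossless S-procedure for shift-invariant problems [17] and to the duality gap estimates of [18]. Lemma 5 is the classical argument behind Kirszbraun's theorem [19].

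*Notation:* The integers in $[a,b]$ form the set $\mathbb I_{[a,b]}$. We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $s_+=\max\{s,0\}$. Indicators are written $\mathbf 1[\cdot]$ and expectations $\mathbb E$.

## II. Problem Setup

### A. System description

The system is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t)+v_t,\tag{1}$$

with continuous $f$ and $h$, known input $u_t\in\mathcal U$, disturbance $w_t\in\mathbb R^q$, and measurement noise $v_t\in\mathbb R^p$. The states lie in a known compact set $\mathcal X\subset\mathbb R^n$ of diameter $D>0$. For each $x\in\mathcal X$ and $u\in\mathcal U$, we suppose that some $w$ satisfies $f(x,u,w)\in\mathcal X$.

A data set is a sequence $d=(u_t,y_t)_{t=0}^{T-1}$ with $T\ge1$. For an interval $I=\mathbb I_{[s,s']}$ of stages, $\mathcal Z_I$ is the set of trajectories $z=(x_{s:s'+1},w_{s:s'})$ that obey the dynamics and stay in $\mathcal X$. We abbreviate $\mathcal Z=\mathcal Z_{\mathbb I_{[0,T-1]}}$. Given $Q,R\succ0$, let

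$$l_t(z)=|w_t|_Q^2+|y_t-h(x_t,u_t)|_R^2,\qquad J(z)=\sum_{t=0}^{T-1}l_t(z).$$

Any $z\in\mathcal Z$ could have generated the data, and $J(z)$ is the noise energy in that case. FIE returns a minimizer of $J$. We denote the minimum by $V$.

### B. Optimal accuracy

If $z$ is the true trajectory, an estimate $\hat x=\hat x_{0:T-1}$ has the error

$$E(\hat x,z)=\sum_{t=0}^{T-1}|\hat x_t-x_t|^2 .$$

Estimates need not obey the dynamics. We use three benchmarks.

*Best affine bound.* For $\lambda>0$, let

$$G_\lambda(d)=\min_{\xi}\max_{z\in\mathcal Z}\big[E(\xi,z)-\lambda J(z)\big].\tag{2}$$

Thus $E\le G_\lambda(d)+\lambda J$ is the best bound of slope $\lambda$ that any estimator can guarantee for the data $d$. Its right-hand side is nonnegative, although $G_\lambda(d)$ may be negative.

*Known noise budget.* If $J\le\nu$ is known, where $\nu\ge V$, the smallest worst-case error is the squared Chebyshev radius

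$$E_*(d,\nu)=\min_\xi\max\{E(\xi,z):z\in\mathcal Z,\ J(z)\le\nu\}.\tag{3}$$

The extrema in (2) and (3) are attained, since $J$ has compact sublevel sets and the outer objectives are convex and coercive. Projecting $\xi_t$ onto $\operatorname{conv}\mathcal X$ increases no error. We therefore take minimizers with $\xi_t\in\operatorname{conv}\mathcal X$, so that $|\xi_t-x|\le D$ for all $x\in\mathcal X$.

*Optimal gain.* An estimator is any map from data sets to estimates. Its *gain* is the infimum of all $\gamma\ge0$ for which there is a constant $c$ with

$$E(\hat x,z)\le\gamma^2J(z)+c\quad\text{for all }T,\ d,\text{ and }z\in\mathcal Z.\tag{4}$$

It has *delay* $\delta$ if $\hat x_t$ does not depend on data after time $t+\delta$. We write $\gamma(\delta)$ for the infimal gain of such estimators, and $\gamma_*$ for the infimal gain of all estimators.

## III. Moving horizon estimation with a repelling prior

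We first show that FIE can miss these benchmarks even when the turnpike is reached exactly. We then define the estimator and relate its windows to the full problem (2).

### A. Motivating example

Consider the phase tracking problem $x_{t+1}=x_t+w_t$, $h(x)=(\cos x,\sin x)$ on $\mathcal X=[-\pi/2,\pi/2]$, with $Q=1$ and $R=I$. For the data $y_t\equiv(0,-s)$ with $s>0$, the stage cost is

$$l_t(z)=w_t^2+1+s^2+2s\sin x_t .$$

FIE and all truncated least-squares problems have the unique solution $x\equiv-\pi/2$.

Under the budget $\nu=(1+s)^2T$, every constant trajectory is possible. These estimators therefore have worst-case error $\pi^2T$, whereas $\xi\equiv0$ attains $E_*=\pi^2T/4$. The factor four is the largest possible for FIE, since its solution lies in the smallest ball containing the consistent state sequences.

A longer horizon does not help. The estimator has to find the competing explanations of the data and place itself between them.

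### B. Estimator design under a controllability condition

**Assumption 1 (Controllability).** There are an integer $M\ge1$ and a constant $L>0$ with the following property. For any data, any interval $I=\mathbb I_{[s,s']}$ of at most $M$ stages, any $z\in\mathcal Z_I$, and any $x\in\mathcal X$, there is $\tilde z\in\mathcal Z_I$ with $\tilde x_s=x$ and

$$\sum_{t\in I}l_t(\tilde z)\le2\sum_{t\in I}l_t(z)+L|x-x_s|^2.\tag{5}$$

If $I$ has exactly $M$ stages, then $\tilde z$ and $z$ have the same final state.

We call $\tilde z$ a *connection* from $x$ to $z$. For example, let $f=f_{\rm a}(x,u)+w$, and let $f_{\rm a}$ and $h$ be Lipschitz on $\mathcal X$, uniformly in $u$, with constants $L_f$ and $L_h$. This is the system class of [2, Sec. IV-B]. The choice $\tilde w_s=x_{s+1}-f_{\rm a}(x,u_s)$ verifies Assumption 1 with $M=1$ and any positive $L\ge2(\|Q\|L_f^2+\|R\|L_h^2)$.

Fix $\lambda>0$ and a horizon $N=4k$ with an integer $k\ge\max\{8,M\}$. Set $\kappa=M+2\lambda L$. For the window positions $j\in\mathbb I_{[0,N-1]}$, define

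$$\theta_j=(k-|j-2k|)_+,\qquad\Theta_j=\sum_{i\ge j}\theta_i,\qquad a_j=\theta_j\frac{\Theta_{j+1}}{\Theta_j},\qquad b_j=\theta_j+3\kappa,$$

where $a_j=0$ if $\theta_j=0$. Terms with zero weight are omitted throughout.

We have $\sum_j\theta_j=k^2$. At each of the $2k-1$ positions with $\theta_j>0$, we also have $\Theta_j\ge\theta_j(\theta_j+1)/2$, and hence $\theta_j-a_j=\theta_j^2/\Theta_j\le2$. It follows that

$$A:=\sum_ja_j\ge k^2-4k\ge\frac{k^2}2,\qquad B:=\sum_jb_j=k^2+12\kappa k.\tag{6}$$

The windows are $I_\tau=\mathbb I_{[\tau,\tau+N-1]}\cap\mathbb I_{[0,T-1]}$ for $\tau=1-N,\dots,T-1$. Each time $t$ occupies each position $j=t-\tau$ exactly once. In increasing order of $\tau$, compute a global minimizer $z^\tau$, with states $x^\tau_t$, of

$$W_\tau=\min_{z\in\mathcal Z_{I_\tau}}\ \sum_{t\in I_\tau}\Big[\lambda b_{t-\tau}\,l_t(z)-a_{t-\tau}\,|x_t-\bar x_t^\tau|^2\Big].\tag{7}$$

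Here, the prior is the running mean of the earlier solutions,

$$\bar x_t^\tau=\frac1{\Theta_{t-\tau+1}}\sum_{\tau'<\tau}\theta_{t-\tau'}\,x_t^{\tau'},\tag{8}$$

which is well defined whenever $a_{t-\tau}>0$. A minimizer exists because $\mathcal X$ is compact and the cost is coercive in $w$. The estimate is

$$\hat x_t=\frac1A\sum_ja_j\,\bar x_t^{\,t-j}.\tag{9}$$

Problem (7) has the variables and constraints of an ordinary MHE problem. Its prior term has a negative sign, so it searches for a plausible trajectory far from the current mean.

Online, window $\tau$ is solved when the data at time $\tau+N-1$ arrive. The estimate $\hat x_t$ needs only windows with $\tau<t$. Hence its delay is less than $N$, and the scheme stores $O(N)$ vectors.

**Lemma 1 (Computable error bound).** Every $z\in\mathcal Z$ satisfies

$$A\,E(\hat x,z)\le\lambda B\,J(z)-\sum_\tau W_\tau .$$

*Proof:* The restriction of $z$ to $I_\tau$ is feasible in (7). Summing over $\tau$ gives

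$$\sum_\tau W_\tau\le\lambda BJ(z)-\sum_t\sum_ja_j|x_t-\bar x_t^{\,t-j}|^2 .$$

By (9) and convexity, the inner sum is at least $A|x_t-\hat x_t|^2$. ∎

**Lemma 2 (Running means).** For every $t$ and every $\xi_t\in\mathbb R^n$,

$$\sum_ja_j|x_t^{t-j}-\bar x_t^{\,t-j}|^2\le\sum_j\theta_j|x_t^{t-j}-\xi_t|^2 .$$

*Proof:* For $j\in\mathbb I_{[k+1,3k-1]}$, put $s_j=x_t^{t-j}$ and $m_j=\Theta_j^{-1}\sum_{i\ge j}\theta_is_i$. Then $\bar x_t^{\,t-j}=m_{j+1}$ whenever $a_j>0$, and $\Theta_jm_j=\theta_js_j+\Theta_{j+1}m_{j+1}$. Expanding the squares yields

$$\theta_j|s_j-\xi_t|^2=a_j|s_j-m_{j+1}|^2+\Theta_j|m_j-\xi_t|^2-\Theta_{j+1}|m_{j+1}-\xi_t|^2 .$$

Sum over $j$. Since $\Theta_{3k}=0$, the last two terms telescope to $\Theta_{k+1}|m_{k+1}-\xi_t|^2\ge0$. ∎

### C. Comparison with the full problem

The next lemma takes the place of the turnpike property. It allows the window solutions to be far apart.

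**Lemma 3 (Splicing).** Let Assumption 1 hold and put $\rho=1-1/\kappa$. There is a number $S$, depending only on $k$, $M$, and $\kappa$, with

$$k^2-\kappa k\le S\le k^2+4\kappa k\tag{10}$$

and the following property. Suppose that $\xi$ and $G\in\mathbb R$ satisfy $E(\xi,z)-\lambda J(z)\le G$ for all $z\in\mathcal Z$. For arbitrary $z^\tau\in\mathcal Z_{I_\tau}$, write $e_t^\tau=|x_t^\tau-\xi_t|^2$ and $l_t^\tau=l_t(z^\tau)$. Then

$$\sum_\tau\sum_{t\in I_\tau}\Big[(\theta_{t-\tau}-\kappa\rho^k)\,e_t^\tau-\lambda(\theta_{t-\tau}+2\kappa)\,l_t^\tau\Big]\le SG.\tag{11}$$

*Proof:* We join central parts of the windows into full trajectories, apply the hypothesis to each, and average.

*Step 1: One partition.* Fix $i\in\mathbb I_{[1,2k-M]}$ and a residue class $\mathcal R$ modulo $N-2i$. The nonempty sets

$$C_\tau=\mathbb I_{[\tau+i,\tau+N-i-1]}\cap\mathbb I_{[0,T-1]},\qquad\tau\in\mathcal R,$$

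partition $\mathbb I_{[0,T-1]}$. We construct $z\in\mathcal Z$ from left to right. On the set containing $0$, use the corresponding $z^\tau$.

Every later set $C_\tau$ starts at $s=\tau+i$. Its predecessor belongs to $\tau'=\tau-(N-2i)$, and $s$ has position $N-i\le N-1$ in $I_{\tau'}$. On the first $\min\{M,T-s\}$ stages of $C_\tau$, use a connection from $x_s^{\tau'}$ to $z^\tau$. Afterwards, follow $z^\tau$. Since $N-2i\ge M$, each connection is completed before the next one starts, so $z$ is feasible.

By (5), a connection costs at most twice as much as the stages it replaces, plus $2L(e_s^{\tau'}+e_s^\tau)$. In $E(\xi,z)$, discard the nonnegative errors along the connections. The hypothesis then gives

$$G\ge\sum_{\tau\in\mathcal R}\sum_{t\in I_\tau}\big[\alpha^i_{t-\tau}e_t^\tau-\lambda\beta^i_{t-\tau}l_t^\tau\big],\tag{12}$$

where

$$\begin{aligned}\alpha^i_j&=\mathbf 1[i+M\le j<N-i]-2\lambda L\big(\mathbf 1[j=i]+\mathbf 1[j=N-i]\big),\\ \beta^i_j&=\mathbf 1[i\le j<N-i]+\mathbf 1[i\le j<i+M].\end{aligned}$$

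Near time $0$, these coefficients may charge for a connection that is not made. This only lowers the right-hand side.

*Step 2: Averaging.* For all integers $i$, let $\omega_i=\rho^{(k-i)_+}$. This sequence is nondecreasing and bounded by one, and

$$\Omega(r):=\sum_{i\le r}\omega_i=(r-k)_++\kappa\,\omega_r .$$

Sum (12) over the $N-2i$ residue classes, multiply by $\omega_i$, and sum over $i\in\mathbb I_{[1,2k-M]}$. The left-hand side becomes $SG$ with

$$S=\sum_{i=1}^{2k-M}\omega_i(N-2i).$$

Fix a position $j$ and put $r=\min\{j,N-j\}\le2k$, so that $\theta_j=(r-k)_+$. The first indicator in $\alpha_j^i$ equals one for $1\le i\le r-M$. The negative term can occur only for $i=r$, and then only once, because $i<2k$. Hence

$$\begin{aligned}\sum_{i=1}^{2k-M}\omega_i\alpha_j^i&\ge\Omega(r-M)-\Omega(0)-2\lambda L\,\omega_r\\&\ge\Omega(r)-(M+2\lambda L)\,\omega_r-\kappa\rho^k=\theta_j-\kappa\rho^k .\end{aligned}$$

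The first indicator in $\beta_j^i$ contributes at most $\Omega(r)\le\theta_j+\kappa$. The second contributes at most $M\le\kappa$. Since $e_t^\tau,l_t^\tau\ge0$, this proves (11).

Finally, the contributions of the first indicator in $\beta^i_j$ sum to $S$ over all $j$, so $S\le k^2+\kappa N$. Keeping only the terms with $i\ge k$ gives $S\ge k(k+1)-M(M-1)\ge k^2-\kappa k$. ∎

## IV. Accuracy of the moving horizon estimator

### A. Guarantees for every data set

The main estimate needs only Assumption 1. The following condition makes its remainder independent of $T$.

**Assumption 2 (Uniform observability).** There are an integer $M_o\ge1$ and a constant $L_o>0$ such that, for any data, any interval $I$ of $M_o$ stages, and any $z,z'\in\mathcal Z_I$,

$$\sum_{t\in I}|x_t-x_t'|^2\le L_o\sum_{t\in I}\big(l_t(z)+l_t(z')\big).\tag{13}$$

This holds if state differences over $M_o$ steps are bounded linearly by disturbance and output differences. A longer interval can be covered by intervals of length $M_o$ that use each stage at most twice. On such an interval, (13) holds with $2L_o$.

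**Theorem 1 (Near-minimax accuracy).** Let Assumption 1 hold, let $\lambda>0$, and let $N=4k$ with $k\ge\max\{8,M\}$. For all $T$, all data $d$, and all true trajectories $z\in\mathcal Z$, the estimator (7)–(9) satisfies

$$E(\hat x,z)\le(1+\varepsilon)\big(G_\lambda(d)+\lambda J(z)\big)+\varepsilon\big(\lambda J(z)+\sigma\big),\tag{14}$$

where

$$\varepsilon=\frac{136\kappa}N,\qquad\sigma=TD^2\exp\Big(-\frac N{4\kappa}\Big),\qquad\kappa=M+2\lambda L .$$

If, in addition, Assumption 2 holds, $N\ge M_o$, and $4L_o\exp(-N/(4\kappa))\le\lambda$, then (14) also holds with $\sigma=M_oD^2$.

*Proof:* Let $\xi$ be a minimizer in (2). Write $G=G_\lambda(d)$, $J=J(z)$, and $H=G+\lambda J$, so that $H\ge E(\xi,z)\ge0$. Applying Lemma 2 and then Lemma 3 to the solutions of (7) gives

$$-\sum_\tau W_\tau\le\sum_\tau\sum_{t\in I_\tau}\big[\theta_{t-\tau}e_t^\tau-\lambda(\theta_{t-\tau}+3\kappa)l_t^\tau\big]\le SG+\kappa\Delta,$$

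where

$$\Delta=\sum_\tau\sum_{t\in I_\tau}\big(\rho^ke_t^\tau-\lambda l_t^\tau\big).$$

Together with Lemma 1, this yields

$$A\,E(\hat x,z)\le SH+(B-S)\lambda J+\kappa\Delta.\tag{15}$$

We claim that, in both cases of the theorem,

$$\Delta\le N(2H+\lambda J+2\sigma).\tag{16}$$

In the first case, $e_t^\tau\le D^2$ and $\rho^k\le\exp(-k/\kappa)$ give $\Delta\le N\sigma$.

In the second case, consider a window with at least $M_o$ stages. Comparing $z^\tau$ with $z$ gives

$$\sum_{t\in I_\tau}e_t^\tau\le2\sum_{t\in I_\tau}|x_t-\xi_t|^2+4L_o\sum_{t\in I_\tau}\big(l_t^\tau+l_t(z)\big).$$

Since $4L_o\rho^k\le\lambda$, these windows together contribute at most $2NE(\xi,z)+N\lambda J$ to $\Delta$. A shorter window contains $0$ or $T-1$, so it involves only the first or last $M_o$ times. All shorter windows together contribute at most $2M_oND^2$. This proves (16).

Insert (16) into (15) and use $N=4k$, (6), (10), and $\kappa\ge1$:

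$$\begin{aligned}A\,E(\hat x,z)&\le(S+8\kappa k)H+(B-S+4\kappa k)\lambda J+8\kappa k\,\sigma\\&\le AH+17\kappa k\,(H+\lambda J+\sigma).\end{aligned}$$

Since $17\kappa k/A\le34\kappa/k=\varepsilon$, division by $A$ proves (14). ∎

**Remark 1 (Interpretation).** The competitor in (14) may use the entire data set and unlimited computation. The loss $\varepsilon$ depends on the system only through $M$ and $L$. Under observability, it multiplies the noise energy and the optimal bound, so the comparison has no separate term proportional to $T$.

**Remark 2 (Inexact solutions).** Lemmas 2 and 3 do not use optimality of $z^\tau$. If window $\tau$ is solved to within $\epsilon_\tau$ of its global minimum, then (14) holds with the additional term $\sum_\tau\epsilon_\tau/A$.

**Remark 3 (Role of controllability).** Assumption 1 cannot simply be omitted. Take $x_{t+1}=x_t\in[-1,1]$ and $y_t=u_tx_t+v_t$ with $R=1$. Let $u_t=0$ on the first half of the data and $u_t=1$ on the second half. For noise-free data, $G_2(d)=0$. Yet any estimator with delay $N$ has error at least $T/2-N$ for one of the trajectories $x\equiv\pm1$.

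### B. Estimation with a known noise budget

Weak duality gives $E_*(d,\nu)\le G_\lambda(d)+\lambda\nu$. Although the problem is nonconvex, the gap can be bounded independently of $T$.

**Lemma 4 (Duality gap).** Let Assumption 1 hold. Suppose that $l_t(z)\le\bar l$ for all $t$ and all $z\in\mathcal Z$, and that $\nu\ge V+\eta T$ with $\eta>0$. Then there is $\lambda\in(0,2D^2/\eta]$ such that

$$G_\lambda(d)+\lambda\nu\le E_*(d,\nu)+c_0,\qquad c_0=5MD^2(1+\bar l/\eta).\tag{17}$$

A bound $\bar l$ that is uniform in the data exists, for example, for additive disturbances and data from a compact set.

*Proof:* The bound on $l_t$ makes $\mathcal Z$ compact. Let $\xi$ be a minimizer in (3), and define

$$\Psi_\lambda(z)=E(\xi,z)+\lambda(\nu-J(z)),\qquad\varphi(\lambda)=\max_{z\in\mathcal Z}\Psi_\lambda(z)\quad(\lambda\ge0).$$

The function $\varphi$ is continuous, with $\varphi(0)\le TD^2$ and $\varphi(\lambda)\ge\lambda\eta T$. It therefore has a minimizer $\lambda_0\le D^2/\eta$.

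If $z$ maximizes $\Psi_\lambda$, then

$$\varphi(\lambda_0)\le\varphi(\lambda)\le\varphi(\lambda_0)+(\lambda-\lambda_0)(\nu-J(z)).$$

Letting $\lambda\downarrow\lambda_0$ and using compactness, we obtain a maximizer $z^-$ of $\Psi_{\lambda_0}$ with $J(z^-)\le\nu$. If $\lambda_0=0$, this gives $\varphi(\lambda_0)\le E_*$. If $\lambda_0>0$, letting $\lambda\uparrow\lambda_0$ also gives a maximizer $z^+$ with $J(z^+)\ge\nu$.

In the latter case, for $s\in\mathbb I_{[1,T-1]}$, let $z(s)$ follow $z^+$ before stage $s$, then connect to $z^-$, and follow $z^-$ afterwards. Set $z(0)=z^-$ and $z(T)=z^+$. Define $z'(s)$ with the two roles exchanged.

Outside the connections, the pair $z(s),z'(s)$ has the same stage terms as the pair $z^+,z^-$. Each term $|\xi_t-x_t|^2-\lambda_0l_t$ lies in $[-\lambda_0\bar l,D^2]$. Thus

$$\Psi_{\lambda_0}(z(s))+\Psi_{\lambda_0}(z'(s))\ge2\varphi(\lambda_0)-2M(D^2+\lambda_0\bar l).$$

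The second summand is at most $\varphi(\lambda_0)$, so

$$\Psi_{\lambda_0}(z(s))\ge\varphi(\lambda_0)-2M(D^2+\lambda_0\bar l).$$

Choose the largest $s$ with $J(z(s))\le\nu$. If $s=T$, then $J(z(s))=\nu$. Otherwise, $z(s)$ and $z(s+1)$ differ in at most $M+1\le2M$ stages. In either case, $\nu-J(z(s))\le2M\bar l$, and hence

$$E_*\ge E(\xi,z(s))\ge\varphi(\lambda_0)-2MD^2-4M\lambda_0\bar l .$$

For both possibilities for $\lambda_0$, we have shown that $\varphi(\lambda_0)\le E_*+4MD^2(1+\bar l/\eta)$. Now set $\lambda=\lambda_0+D^2/\nu$. Then $0<\lambda\le2D^2/\eta$ and

$$G_\lambda(d)+\lambda\nu\le\varphi(\lambda)\le\varphi(\lambda_0)+D^2 .\qquad∎$$

**Theorem 2 (Chebyshev radius).** Let the conditions of Lemma 4 hold, and use its $\lambda$ in the estimator (7)–(9), with $N=4k$ and $k\ge\max\{8,M\}$. Then

$$\max_{z\in\mathcal Z,\ J(z)\le\nu}E(\hat x,z)\le\Big(1+\varepsilon\Big(2+\frac V{\eta T}\Big)\Big)\big(E_*(d,\nu)+c_0\big)+\varepsilon\sigma,\tag{18}$$

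where $\varepsilon$ and $\sigma$ are as in Theorem 1, and $\kappa\le M+4LD^2/\eta$.

*Proof:* Evaluating (2) at an FIE solution gives $G_\lambda(d)\ge-\lambda V$. By (17), $\lambda(\nu-V)\le E_*+c_0$. Since $\nu-V\ge\eta T$, it follows that

$$\lambda\nu\le\Big(1+\frac V{\eta T}\Big)(E_*+c_0).$$

Insert $J(z)\le\nu$, this inequality, and (17) into (14). ∎

Since $V\le\bar lT$ and $E_*\le TD^2$, the time-averaged worst-case error exceeds the optimal one by $O(1/N+1/T)$. This is uniform in the data for fixed $\bar l$ and $\eta$. In Section III-A, the error per step thus approaches $\pi^2/4$, compared with $\pi^2$ for FIE.

**Remark 4 (Choice of the slope).** The value of $\lambda$ in Theorem 2 depends on $d$ and $\nu$, so this result concerns offline estimation. Candidate values can be compared without knowing $E_*$, because Lemma 1 certifies the worst-case error bound $(\lambda B\nu-\sum_\tau W_\tau)/A$ for each of them.

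### C. Implications for online estimation

To approach the optimal gain, one value of $\lambda$ suffices for all data.

**Corollary 1 (Optimal gain).** Under Assumptions 1 and 2, $\gamma_*$ is finite, and there is $C>0$ such that

$$\gamma_*^2\le\gamma(\delta)^2\le\gamma_*^2+\frac C\delta$$

for all sufficiently large $\delta$. The upper bound is achieved by (7)–(9) with $N=4\lfloor\delta/4\rfloor$ and $\lambda=\gamma_*^2+1/N$.

*Proof:* By Assumption 2, FIE satisfies $E\le4L_oJ+M_oD^2$, so $\gamma_*<\infty$. Since $\lambda>\gamma_*^2$, some estimator satisfies (4) with $\gamma^2=\lambda$. Hence $G_\lambda(d)$ is bounded above, uniformly in $T$ and $d$.

The numbers $\kappa$ remain bounded as $N\to\infty$, and $\lambda\ge1/N$. The second part of Theorem 1 therefore applies for large $N$. It gives (4) with $\gamma^2=(1+2\varepsilon)\lambda=\gamma_*^2+O(1/N)$. The lower bound holds by definition. ∎

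## V. An example for which the rate is sharp

We now show that the order $1/\delta$ in Corollary 1 is not a limitation of our scheme. The following classical criterion bounds the offline gain.

**Lemma 5.** Let $\lambda>0$. Suppose that, for all $T$, all inputs, and all $z,z'\in\mathcal Z$,

$$\sum_{t=0}^{T-1}|x_t-x_t'|^2\le\lambda\sum_{t=0}^{T-1}\Big(|w_t-w_t'|_Q^2+|h(x_t,u_t)-h(x_t',u_t)|_R^2\Big)+c .$$

Then $G_\lambda(d)\le c/2$ for all data. In particular, $\gamma_*^2\le\lambda$.

*Proof:* Let $\xi$ be a minimizer in (2). Near $\xi$, the inner maximum can be restricted to a compact sublevel set of $J$. Its subdifferential at $\xi$ is therefore the convex hull of the vectors $2(\xi-x)$, where $x$ ranges over the state sequences of the maximizers. This hull contains zero. Hence there is a random maximizer $z$, taking finitely many values, with $\mathbb Ex_t=\xi_t$ for all $t<T$.

Let $z'$ be an independent copy of $z$. Then $\mathbb E\,E(\xi,z)=\frac12\mathbb E\sum_t|x_t-x_t'|^2$. Since a second moment is at least the corresponding variance,

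$$\mathbb EJ(z)\ge\tfrac12\,\mathbb E\sum_t\Big(|w_t-w_t'|_Q^2+|h(x_t,u_t)-h(x_t',u_t)|_R^2\Big).$$

Thus $G_\lambda(d)=\mathbb E[E(\xi,z)-\lambda J(z)]\le c/2$. ∎

For the system of Section III-A, $|x-x'|\le\frac\pi2|h(x)-h(x')|$, so $\gamma_*\le\pi/2$. Letting $s\to0$ there shows that the gain of FIE is at least $\pi$.

Now let $\mathcal X=[-1,1]^3$ and $\mathcal U=\{0,1\}$, and consider

$$x_1^+=(1-u)x_1+ux_2+w_1,\qquad x_2^+=w_2,\qquad x_3^+=w_3 .\tag{19}$$

With $\chi(s)=(\cos\pi s,\sin\pi s)$, the output in $\mathbb R^7$ is

$$\begin{aligned}h(x,0)&=\big(x_1,\ x_2/\sqrt2,\ \chi(2x_1),\ (0,0),\ x_3/\sqrt2\big),\\h(x,1)&=\big(x_1,\ x_2/\sqrt2,\ \chi(2x_2),\ \chi(x_1),\ x_3-\cos\pi x_2\big).\end{aligned}\tag{20}$$

The weights are $Q=\operatorname{diag}(20,\frac12,\frac12)$ and $R=I$. The disturbance is additive, and $x$ is a Lipschitz function of $h(x,u)$. Hence Assumptions 1 and 2 hold with $M=M_o=1$.

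The idea is that the sign of $x_3$ can be stored in the parity of $x_1$, where it stays hidden until the next time at which $u=1$.

**Theorem 3 (Lower bound).** For the system (19), (20), we have $\gamma_*=1$ and

$$\gamma(\delta)^2\ge1+\frac1{\delta+3}\qquad\text{for every integer }\delta\ge0 .$$

Consequently, $\gamma(\delta)^2-\gamma_*^2$ has exact order $1/\delta$.

*Proof:* *Step 1: The offline gain is at most one.* Define

$$\psi(s)=2-2\cos\pi s,\qquad U(e)=\tfrac12(e_2^2+e_3^2)-\psi(e_1).$$

Note that $|\chi(s)-\chi(s')|^2=\psi(s-s')$. Consider one step of two trajectories with the same input and with differences $e=x-x'$, $\Delta w$, and $\Delta h$. Put $g=(1-u)e_1+ue_2$, so that $e_1^+=g+\Delta w_1$. Taylor's formula gives

$$\begin{aligned}-\psi(e_1^+)&\le-\psi(g)+2\pi|\sin\pi g|\,|\Delta w_1|+\pi^2|\Delta w_1|^2\\&\le-\psi(g)+\sin^2\pi g+2\pi^2|\Delta w_1|^2 .\end{aligned}$$

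Since $2\pi^2<20$ and $\sin^2\pi g\le\psi(2g)$, we obtain

$$U(e^+)\le|\Delta w|_Q^2+\psi(2g)-\psi(g).\tag{21}$$

We also have

$$e_1^2+\tfrac12e_2^2+\tfrac12e_3^2+\psi(e_1)+\psi(2g)-\psi(g)\le|\Delta h|^2.\tag{22}$$

For $u=0$, this is an equality. For $u=1$, it reduces to $\frac12e_3^2\le(e_3-\zeta)^2+\psi(e_2)$ with $\zeta=\cos\pi x_2-\cos\pi x_2'$. This holds because $\zeta^2\le\psi(e_2)$.

Combining (21) and (22) yields

$$U(e^+)-U(e)+|e|^2\le|\Delta w|_Q^2+|\Delta h|^2 .$$

The function $U$ is bounded on $\mathcal X-\mathcal X$. Summation over time and Lemma 5 give $\gamma_*\le1$.

*Step 2: A family of trajectories.* Let $P=\delta+1$ and $T=KP$. Set $u_t=1$ exactly when $P$ divides $t$. Let $s_{-1},\dots,s_{K-1}$ be independent, each equal to $0$ with probability $\frac12$ and to $\pm1$ with probability $\frac14$ each. Define

- $x_{1,0}=s_{-1}$, and $x_{1,t}=s_i$ for $iP<t\le(i+1)P$;
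- $(x_{2,t},x_{3,t})=(s_i,\cos\pi s_i)$ for $t=iP<T$, and $(0,0)$ at all other times.

This is a trajectory of (19) with $w_1\equiv0$. Choose the measurements

$$y_{iP}=\big(0,0,\chi(0),\chi(s_{i-1}),0\big),\qquad y_t=\big(0,0,\chi(0),(0,0),0\big)\ \text{ if }u_t=0 .$$

At every time, the measurement noise has squared norm $x_1^2+\frac12x_2^2$. The disturbance costs $\frac12(s_i^2+1)$ at time $iP-1$ for $1\le i<K$, and nothing at other times. Since $\mathbb Es_i^2=\frac12$,

$$\mathbb EJ\le\frac T2+\frac K4+\frac{3K}4=\frac{K(P+2)}2.\tag{23}$$

*Step 3: The unavoidable error.* The data depend only on the absolute values $|s_i|$. Given all data, $x_{1,t}$ and $x_{2,t}$ therefore have mean zero. For every estimator, the expected error in these two coordinates is at least their total second moment, which is $K(P+1)/2$.

By (4) and (23), letting $K\to\infty$ gives $\gamma_*^2\ge(P+1)/(P+2)$. This holds for every $P$, so $\gamma_*=1$.

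The variable $x_{3,iP}=\cos\pi s_i$ takes the values $\pm1$ with equal probability. It is independent of the data up to time $iP+\delta=(i+1)P-1$. An estimator with delay $\delta$ thus has an additional expected error of at least one at each of these $K$ times. If it satisfies (4), then

$$\frac{K(P+3)}2\le\gamma^2\,\frac{K(P+2)}2+c .$$

Letting $K\to\infty$ gives $\gamma^2\ge1+1/(\delta+3)$. The matching upper bound is Corollary 1. ∎

**Remark 5 (Optimal accuracy can exclude a pointwise turnpike).** Consider an estimator of gain one for (19), (20). By (23) and Step 3, its expected squared error in $x_{3,iP}$, averaged over $i$, is asymptotically at most $\frac12$. For an estimator with delay $\delta$, this average is at least one.

By the triangle inequality, the supremum over times and data of the distance between the two estimates is at least $1-1/\sqrt2$, for every $\delta$. Hence no estimator of optimal gain for this system can be a turnpike for truncated problems in the uniform $\mathcal{KL}$ sense of [1].

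## VI. Conclusion

For systems on a compact state set that satisfy a finite-time controllability condition, one globally solved window problem per time step suffices to approach the best worst-case accuracy of any estimator. The scheme adds a repelling prior to the MHE cost and averages the results. Its analysis needs no turnpike property, and its worst-case squared error can be smaller than that of FIE by a factor approaching four. Under uniform observability, the price of a delay $\delta$ is $O(1/\delta)$, and this order is sharp within the class.

We have not optimized the constants. The results do not cover hard bounds on the noise, and they do not identify the best estimator for a fixed small delay.
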